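\documentclass[10pt]{llncs}
\usepackage{amssymb,amsmath,stmaryrd}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exm}[thm]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\led}{\preccurlyeq_d}
\newcommand{\lee}{\preccurlyeq_e}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\FO}{\mathit{FO}}
\newcommand{\CTL}{\mathit{CTL}}
\newcommand{\PDL}{\mathit{PDL}}

\begin{document}
\title{Recovering Expressive Power from Distinguishing Power without Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Two logics may tell apart the same models and yet define different properties. Wang and Dechesne showed that this cannot happen for a compact logic and a compact extension of it. For logics with Boolean connectives and a set of formulas, we replace compactness by a weaker condition that is both necessary and sufficient. The condition holds whenever models can be summed and the logics have two simple closure properties. In particular, for $\CTL$, $\CTL^*$, $\PDL$, the modal $\mu$-calculus and its alternation fragments, the order by distinguishing power on Kripke models is the order by expressive power, and countable models with one infinitely branching point witness every difference. We also show that a countable extension of first-order logic by generalized quantifiers, whose equivalence is preserved under disjoint pairs, is the strongest such logic with that equivalence exactly when it has Feferman--Vaught decompositions.
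\end{abstract}

\section{Introduction}

Logics interpreted on the same models can be compared by the pairs of models that they tell apart (\emph{distinguishing power}) or by the classes that they define (\emph{expressive power}). The second determines the first, but the converse can fail badly. On finite Kripke structures, basic modal logic, $\CTL$, $\CTL^*$ and the modal $\mu$-calculus $L_\mu$ all distinguish exactly the non-bisimilar models \cite{HM,BCG}.

Wang and Dechesne \cite[Theorem 18(2)]{WD} proved the converse under compactness: if $L_1\subseteq L_2$ are compact logics with negation and conjunction, then equal distinguishing power implies equal expressive power. Their tool is a class invariance theorem, by which two compact classes are inseparable iff they contain equivalent models \cite[Theorem 15(2)]{WD}. They leave the non-compact case, notably $L_\mu$ and logics on finite models, for future work.

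We extend both results to that case. The idea is that a logic can often \emph{make} a set $X$ of models compact. Put infinitely many copies of each member of $X$ below a new root, and add one further model $M$. The outcome is the same for all $M\in X$, so this operation sends $X$ to a single model. Applying the idea twice turns a question about separating two sets into a question about distinguishing two models.

Section~\ref{sec:inv} develops this for arbitrary logics with Boolean connectives. The main result, Theorem~\ref{thm:main}, assumes that $L_1$ has a set of formulas. It says that $L_1$ is at least as expressive as $L_2$ iff it is at least as distinguishing and $L_2$ is \emph{compressible} over $L_1$. Compact extensions are compressible, which gives back the theorem of \cite{WD}. Compressibility also holds, with no compactness and no inclusion between the logics, if $L_1$ can eliminate fixed summands of a sum of models and $L_2$ can quantify over summands.

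Section~\ref{sec:modal} applies this to modal logics. For the usual branching-time logics it shows that the Hennessy--Milner phenomenon disappears completely once a single point may branch infinitely. Section~\ref{sec:fo} treats extensions of first-order logic that have a set of sentences and whose equivalence is preserved under disjoint pairs. For each of them we identify the strongest logic with the same equivalence.

\paragraph{Related work.}
Whether a logic is determined by its equivalence relation is a classical question of abstract model theory \cite[Ch.~XIX]{BF}. Mundici \cite{Mun} proved uniqueness for logics with a set of sentences and the Robinson property, assuming that there is no uncountable measurable cardinal; such logics are compact. Lipparini treated compact logics \cite{Lip85} and countably generated $[\omega,\omega]$-compact logics \cite{Lip87}. The Lindstr\"om theorems of \cite{BCV} for modal logics use compactness, and the recent one of \cite{HO} uses the {\L}o\'s property. Our results cover logics, such as $L_\mu$ and monadic second-order logic, that are not even countably compact. Section~\ref{sec:fo} does not subsume Lipparini's results, which do not assume preservation under pairs.

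Several ingredients are borrowed. Our contexts are operations with uniform reduction, which Caicedo \cite{Cai} studied as uniformly continuous maps. Residuals are familiar from compositional verification \cite{LX}. Adding a limit of the existing successors is the standard way to obtain modally equivalent, non-bisimilar models \cite{BRV}. Passing to subsets in order to turn proximity into closure is known from hyperspaces \cite{Smith}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Comparing Logics}

Fix a class $\M$ of models. A \emph{logic} is a class of formulas with a two-valued satisfaction relation on $\M$. \emph{Every logic in this paper has $\top$, $\neg$ and $\land$.} A logic is \emph{small} if, up to equivalence, its formulas form a set. We write $\sem{\varphi}$ for the class of models of $\varphi$, and $\overline{\C}$ for $\M\setminus\C$.

We follow the notation of \cite{WD}. Thus $M\equiv_L N$ means that $M$ and $N$ satisfy the same $L$-formulas, and
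\begin{itemize}
\item $L_2\led L_1$ if $M\equiv_{L_1}N$ always implies $M\equiv_{L_2}N$;
\item $L_2\lee L_1$ if every $L_2$-formula is equivalent to an $L_1$-formula.
\end{itemize}
The corresponding equivalences are $\approx_d$ and $\approx_e$. Clearly $\lee$ implies $\led$.

A formula \emph{separates} $\C_1$ from $\C_2$ if it is true throughout $\C_1$ and false throughout $\C_2$. We write $\C_1\asymp_L\C_2$ if no $L$-formula does so. Hence $\C$ is undefinable iff $\C\asymp_L\overline{\C}$. We write $\C_1\equiv^E_L\C_2$ if some member of $\C_1$ is $L$-equivalent to some member of $\C_2$.

\subsection{Limits and Compact Classes}

A model is a \emph{limit} of $\C$ (for $L$) if it satisfies every $L$-formula that is true throughout $\C$. A class $\K$ is \emph{$L$-compact} if every set of $L$-formulas that is finitely satisfiable in $\K$ is satisfiable in $\K$. Singletons are $L$-compact. The logic $L$ is \emph{compact} if $\M$ is $L$-compact.

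The following exercise in Stone duality shows that compactness cannot just be deleted from the theorem of \cite{WD}. A weaker hypothesis has to say more about how the two logics act on models.

\begin{prop}\label{prop:stone}
Every small non-compact logic $L_2$ has a sublogic $L_1$ with $L_1\approx_d L_2$ and $L_1\not\approx_e L_2$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:stone}.
\qed\end{proof}

\section{Class Invariance by Compression}\label{sec:inv}

We first relax the requirement that a class be compact. It will be enough that its subsets can be mapped into compact classes by maps that the logic can follow.

\begin{defi}
A map $f:\M\to\M$ is an \emph{$L$-context} if for every $\chi\in L$ there is $\chi^f\in L$ such that, for all $M$, $M\vDash\chi^f$ iff $f(M)\vDash\chi$.

We write $(\C_1,\C_2)\rhd_L(\D_1,\D_2)$ if for every non-empty set $X\subseteq\C_1$ there are an $L$-context $f$ and an $L$-compact class $\K$ with
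\[ f[X]\subseteq\K\subseteq\D_1\qquad\text{and}\qquad f[\C_2]\subseteq\D_2. \]
\end{defi}

\begin{lem}\label{lem:step}
Let $L$ be small and $(\C_1,\C_2)\rhd_L(\D_1,\D_2)$.
\begin{enumerate}
\item If $\C_1\asymp_L\C_2$, then some member of $\D_1$ is a limit of $\D_2$.
\item If some member of $\C_2$ is a limit of $\C_1$, then $\D_1\equiv_L^E\D_2$.
\end{enumerate}
\end{lem}
\begin{proof}
In both cases $\C_1\neq\emptyset$. For each formula that fails somewhere in $\C_1$, choose a member of $\C_1$ where it fails. Since $L$ is small, this gives a non-empty set $X\subseteq\C_1$ such that every formula true throughout $X$ is true throughout $\C_1$. Take $f$ and $\K$ for $X$. Then:
\[ \text{if $\chi$ is false throughout $\K$, then $\chi^f$ is false throughout $\C_1$.}\tag{$*$} \]

(1) Let $T$ consist of the formulas true throughout $\D_2$. For $\chi\in T$, the formula $\chi^f$ is true throughout $\C_2$. By $(*)$ and $\C_1\asymp_L\C_2$, the formula $\chi$ is satisfiable in $\K$. As $T$ is closed under conjunction, some member of $\K$ satisfies $T$. It lies in $\D_1$ and is a limit of $\D_2$.

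(2) Let $N\in\C_2$ be a limit of $\C_1$, and let $T$ consist of the formulas true in $f(N)$. For $\chi\in T$ we have $N\vDash\chi^f$, so $\chi^f$ is not false throughout $\C_1$. By $(*)$, $\chi$ is satisfiable in $\K$. Again some member of $\K$ satisfies $T$. It is equivalent to $f(N)\in\D_2$.
\qed\end{proof}

\begin{thm}\label{thm:inv}
Let $L$ be small, $(\C_1,\C_2)\rhd_L(\D_1,\D_2)$ and $(\D_2,\D_1)\rhd_L(\E_2,\E_1)$. Then $\C_1\asymp_L\C_2$ implies $\E_1\equiv_L^E\E_2$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:step}(1) to the first hypothesis and then Lemma~\ref{lem:step}(2) to the second.
\qed\end{proof}

For compact classes $\C_1,\C_2$ we may use the identity context and $\E_i=\D_i=\C_i$. This gives \cite[Theorem 15(2)]{WD}. We now give contexts that work for all classes.

A \emph{multiset} is a non-empty set of models, its \emph{members}, each with a non-zero cardinal as multiplicity. The multiset $X+M$ arises from $X$ by raising the multiplicity of $M$ by one. For a non-empty set $X$, the multiset $\omega X$ gives every member of $X$ multiplicity $\aleph_0$. Hence
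\begin{equation}\label{eq:absorb}
\omega X+M=\omega X\qquad\text{for all }M\in X.
\end{equation}

\begin{defi}
A \emph{sum} on $\M$ is any map $\Sigma$ from multisets to models. Relative to a sum,
\begin{itemize}
\item $L$ \emph{has residuals} if $M\mapsto\Sigma(X+M)$ is an $L$-context for every multiset $X$;
\item $L$ \emph{has diamonds} if for every $\varphi\in L$ there is $\Diamond\varphi\in L$ such that $\Sigma X\vDash\Diamond\varphi$ iff some member of $X$ satisfies $\varphi$. We put $\Box\varphi=\neg\Diamond\neg\varphi$.
\end{itemize}
For a class $\C$, let $\Diamond\C$ consist of the models $\Sigma X$ where some member of $X$ is in $\C$, and $\Box\C$ of those where all members of $X$ are in $\C$.
\end{defi}

\begin{lem}\label{lem:sum}
If $L$ has residuals, then $(\C_1,\C_2)\rhd_L(\Box\C_1,\Diamond\C_2)$ for all $\C_1,\C_2$.
\end{lem}
\begin{proof}
Given $X\subseteq\C_1$, put $f(M)=\Sigma(\omega X+M)$ and $\K=\{\Sigma(\omega X)\}\subseteq\Box\C_1$. Then $f[X]=\K$ by \eqref{eq:absorb}, and $f[\C_2]\subseteq\Diamond\C_2$.
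\qed\end{proof}

For non-empty sets $X,Y$ of models we define two models, which do not depend on any logic:
\begin{gather*}
Z=\{\Sigma(\omega X+N)\mid N\in Y\},\\
U_{X,Y}=\Sigma(\omega Z),\qquad V_{X,Y}=\Sigma\big(\omega Z+\Sigma(\omega X)\big).
\end{gather*}

\begin{thm}[Class invariance without compactness]\label{thm:sum}
Let $L$ have residuals and diamonds.
\begin{enumerate}
\item For all non-empty sets $X,Y$: $X\asymp_L Y$ iff $U_{X,Y}\equiv_L V_{X,Y}$.
\item If $L$ is small, then for all classes: $\C_1\asymp_L\C_2$ iff $\Diamond\Box\C_1\equiv_L^E\Box\Diamond\C_2$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) If $\varphi$ separates $X$ from $Y$, then $\Box\varphi$ is true in $\Sigma(\omega X)$ and false throughout $Z$. So $\Diamond\Box\varphi$ is true in $V_{X,Y}$ and false in $U_{X,Y}$.

Conversely, put $h(M)=\Sigma(\omega Z+\Sigma(\omega X+M))$. This is a composition of two contexts, and so a context. By \eqref{eq:absorb}, $h$ has the constant value $V_{X,Y}$ on $X$ and the constant value $U_{X,Y}$ on $Y$. If $\chi$ is true in $V_{X,Y}$ and false in $U_{X,Y}$, then $\chi^h$ separates $X$ from $Y$.

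(2) If $\varphi$ separates $\C_1$ from $\C_2$, then $\Diamond\Box\varphi$ separates $\Diamond\Box\C_1$ from $\Box\Diamond\C_2$. For the converse, Lemma~\ref{lem:sum} gives
\[ (\C_1,\C_2)\rhd_L(\Box\C_1,\Diamond\C_2),\qquad(\Diamond\C_2,\Box\C_1)\rhd_L(\Box\Diamond\C_2,\Diamond\Box\C_1), \]
and Theorem~\ref{thm:inv} applies.
\qed\end{proof}

The first half of the proof of (1) uses only diamonds, and the second half only residuals. This yields a version of the collapsing theorem \cite[Theorem 3]{WD} that needs no infinitary connectives.

\begin{cor}
Let $L_1$ have residuals and $L_2$ diamonds, neither being assumed small. If $L_2\led L_1$, then any two sets of models that $L_2$ separates are separated by $L_1$.
\end{cor}

The two modalities in Theorem~\ref{thm:sum}(2) cannot be reduced to one. For countable logics, saving a modality is exactly what compactness achieves.

\begin{prop}\label{prop:one}
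Let $L$ be countable, with residuals and diamonds. Then $L$ is compact iff it defines every class $\C$ such that $\Box\C\not\equiv_L^E\Diamond\overline{\C}$ and $\Box\overline{\C}\not\equiv_L^E\Diamond\C$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:one}.
\qed\end{proof}

We can now state the condition that replaces compactness.

\begin{defi}
$L_2$ is \emph{compressible over} $L_1$ if for every $\varphi\in L_2$ there is $\theta\in L_2$ with $(\sem{\varphi},\sem{\neg\varphi})\rhd_{L_1}(\sem{\theta},\sem{\neg\theta})$.
\end{defi}

\begin{thm}[Main theorem]\label{thm:main}
Let $L_1$ be a small logic and $L_2$ any logic on $\M$.
\begin{enumerate}
\item $L_2\lee L_1$ iff $L_2\led L_1$ and $L_2$ is compressible over $L_1$.
\item If $L_2$ is a compact extension of $L_1$, then it is compressible over $L_1$.
\item If, for some sum, $L_1$ has residuals and $L_2$ has diamonds, then $L_2$ is compressible over $L_1$. In this case $L_2\led L_1$ iff $L_2\lee L_1$.
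\end{enumerate}
\end{thm}
\begin{proof}
(1) Suppose that $L_2$ is compressible over $L_1$ and that $\varphi\in L_2$ has no equivalent in $L_1$. Then $\sem{\varphi}\asymp_{L_1}\sem{\neg\varphi}$. Compressibility, applied to $\varphi$ and then to $\neg\theta$, gives $\theta,\eta\in L_2$ with
\[ (\sem{\varphi},\sem{\neg\varphi})\rhd_{L_1}(\sem{\theta},\sem{\neg\theta}),\qquad(\sem{\neg\theta},\sem{\theta})\rhd_{L_1}(\sem{\eta},\sem{\neg\eta}). \]
By Theorem~\ref{thm:inv}, two $L_1$-equivalent models disagree on $\eta$. So $L_2\not\led L_1$.

Conversely, suppose $L_2\lee L_1$. Then $L_2\led L_1$. Let $\varphi\in L_2$ be equivalent to $\varphi'\in L_1$, and let $M_0\in X\subseteq\sem{\varphi}$. Put $f(M)=M_0$ if $M\vDash\varphi$, and $f(M)=M$ otherwise. This is an $L_1$-context: take $\chi^f=\varphi'\lor\chi$ if $M_0\vDash\chi$, and $\chi^f=\neg\varphi'\land\chi$ if not. So $\theta=\varphi$ and $\K=\{M_0\}$ witness compressibility.

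(2) If a set $T$ of $L_1$-formulas is finitely satisfiable in $\sem{\varphi}$, then $T\cup\{\varphi\}$ has a model. So $\K=\sem{\varphi}$ is $L_1$-compact. Take $\theta=\varphi$ and the identity context.

(3) Take $\theta=\Box\varphi$. We have $\Box\sem{\varphi}\subseteq\sem{\theta}$ and $\Diamond\sem{\neg\varphi}\subseteq\sem{\neg\theta}$, so Lemma~\ref{lem:sum} applies. The last claim follows by (1).
\qed\end{proof}

\begin{cor}
Two small logics with residuals and diamonds for the same sum have the same distinguishing power iff they have the same expressive power.
\end{cor}

\paragraph{Discussion.}
Parts (1) and (2) contain \cite[Theorem 18(2)]{WD}, and the easy direction of (1) shows that no weaker hypothesis would do. Part (3) provides the new instances. It can be read as a Lindstr\"om-type theorem without compactness: a small logic with residuals and diamonds is the strongest logic with diamonds that is invariant under its equivalence.

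None of the three assumptions in (3) can be omitted. For smallness, take infinitary modal logic as $L_1$ and $L_\mu$ as $L_2$, with the sum of Section~\ref{sec:modal}. The former has residuals and characterizes bisimilarity, but cannot define well-foundedness (see \cite{WD}). For diamonds, add the single formula $\bigwedge_n\Diamond^n\top$ to basic modal logic and close under the Boolean connectives. For residuals, see Example~\ref{ex:parity}.

\section{Application: Modal and Temporal Logics}\label{sec:modal}

In this section $\M$ consists of the pointed Kripke models with one accessibility relation and a countably infinite set of proposition letters. The model $\Sigma X$ is the disjoint union of the members of $X$, taken with their multiplicities, together with a new designated point. This point satisfies no letter, and its successors are the old designated points.

\subsection{Arbitrary Kripke Models}

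A \emph{modal logic} is a logic that contains the letters, is closed under the usual $\Diamond$, and is invariant under isomorphisms and generated submodels. Such a logic has diamonds. It \emph{unfolds} if each of its formulas is equivalent to a finite Boolean combination of letters and formulas $\Diamond\psi$ with $\psi$ in the logic.

Let $L_\mu^n$ ($n\geq1$) be the fragment of $L_\mu$ of alternation depth at most $n$. It corresponds to alternating parity automata whose priorities in each strongly connected component lie in an interval of $n$ numbers \cite{Wilke}. Path quantifiers range over maximal paths. The next fact is standard.

\begin{lem}\label{lem:unfold}
$\CTL$, $\CTL^*$, $\PDL$, $L_\mu^n$ and $L_\mu$ unfold.
\end{lem}
\begin{proof}
See Appendix~\ref{app:unfold}.
\qed\end{proof}

\begin{thm}\label{thm:modal}
Let $L$ be a small modal logic that unfolds.
\begin{enumerate}
\item For every modal logic $L'$: $L'\led L$ iff $L'\lee L$.
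\item A class $\C$ is definable in $L$ iff $\Diamond\Box\C\not\equiv_L^E\Box\Diamond\overline{\C}$.
\end{enumerate}
\end{thm}
\begin{proof}
Fix $X$ and put $f(M)=\Sigma(X+M)$. For a letter $p$, let $p^f=\bot$. Let $(\Diamond\psi)^f$ be $\top$ if a member of $X$ satisfies $\psi$, and $\psi$ otherwise. Since $L$ unfolds, it follows that $f$ is an $L$-context. So $L$ has residuals, and Theorems~\ref{thm:main}(3) and~\ref{thm:sum}(2) apply.
\qed\end{proof}

For example, every modal logic that properly extends $L_\mu$ distinguishes two $L_\mu$-equivalent models. Part (2) is a definability theorem for $L_\mu$ in terms of a lifted equivalence, as sought in \cite{WD}.

\subsection{One Infinitely Branching Point}

Let $\F$ be the class of countable models in which every point has finitely many successors. On $\F$, all bisimulation-invariant modal logics have the same distinguishing power \cite{HM}. Let $\F^+$ be the class of countable models in which every point \emph{other than the designated one} has finitely many successors. We show that this one exception can restore all differences in expressive power.

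Write $\Box^*\varphi$ for ``$\varphi$ holds at all points reachable in zero or more steps''. A \emph{temporal logic} is a modal logic that is closed under $\Box^*$ and under substituting $\bot$ for a letter, and whose formulas each depend on finitely many letters. The logics of Lemma~\ref{lem:unfold} are temporal.

\begin{thm}\label{thm:comb}
Let $L_1,L_2$ be temporal logics, where $L_1$ is countable and unfolds. If $L_2\led L_1$ on $\F^+$, then $L_2\lee L_1$ on $\F$.
\end{thm}
\begin{proof}
Suppose that $\varphi\in L_2$ has no $L_1$-equivalent on $\F$. Let $q$ be a letter on which $\varphi$ does not depend, and let $\F_0$ consist of the models in $\F$ where $q$ is false everywhere. Then $\varphi$ has no $L_1$-equivalent on $\F_0$ either, since substituting $\bot$ for $q$ in it would give one on $\F$.

Enumerate $L_1$ as $\chi_0,\chi_1,\dots$ and fix an unfolding of each formula. For finite $\Phi\subseteq L_1$, let $u(\Phi)$ be the finite set of those $\psi$ for which $\Diamond\psi$ is one of the Boolean constituents in the unfolding of a member of $\Phi$. If two points satisfy the same letters, and their successors can be paired so that paired points agree on $u(\Phi)$, then the two points agree on $\Phi$.

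On $\F_0$, the formula $\varphi$ is not a Boolean combination of the members of $u^{n+1}(\{\chi_n\})$. So there are $A_n,B_n\in\F_0$ that agree on this finite set, with $A_n\vDash\varphi$ and $B_n\nvDash\varphi$.

Build $S\in\F$ from disjoint copies of the $A_i$ and new points $s_0,s_1,\dots$ that satisfy only $q$. The successors of $s_i$ are $s_{i+1}$ and the designated point of $A_i$. The designated point of $S$ is $s_0$. Let $S_n$ be $S$ with $A_n$ replaced by $B_n$.

The point $s_{n+1}$ generates the same submodel in $S$ and $S_n$. Hence $s_n$ satisfies the same members of $u^n(\{\chi_n\})$ in both. By downward induction, for each $i\leq n$ the point $s_i$ satisfies the same members of $u^i(\{\chi_n\})$ in both. Thus $S$ and $S_n$ agree on $\chi_n$.

Put $Z=\{S_n\mid n<\omega\}$, $U=\Sigma(\omega Z)$ and $V=\Sigma(\omega Z+S)$. Both models are in $\F^+$. They agree on all letters, and on every $\Diamond\chi_n$ by the previous paragraph. Since $L_1$ unfolds, $U\equiv_{L_1}V$. However, the $L_2$-formula
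\[ \theta=\Box^*\big(q\to\Box(q\lor\varphi)\big) \]
is true in $S$ and false in every $S_n$. So $\Diamond\theta$ distinguishes $V$ from $U$.
\qed\end{proof}

\begin{cor}\label{cor:mu}
Let $L_1,L_2\lee L_\mu$ be temporal logics, where $L_1$ unfolds. The following are equivalent:
\begin{enumerate}
\item $L_2\lee L_1$ on all Kripke models;
\item $L_2\led L_1$ on all Kripke models;
\item $L_2\led L_1$ on $\F^+$.
\end{enumerate}
\end{cor}
\begin{proof}
Only (3)$\Rightarrow$(1) needs proof. Up to equivalence $L_1$ is countable, so Theorem~\ref{thm:comb} applies. Every satisfiable $L_\mu$-formula has a finite model \cite{Kozen}, so $L_\mu$-formulas that are equivalent on $\F$ are equivalent everywhere.
\qed\end{proof}

Each known separation in expressive power among these logics therefore yields a separation in distinguishing power on $\F^+$. For instance, $\CTL$ and $\CTL^*$ induce different equivalences there, by \cite{EH}. The equivalences of $L_\mu^1,L_\mu^2,\dots$ become strictly finer at every step, by \cite{Brad}.

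\section{Application: Extensions of First-Order Logic}\label{sec:fo}

We now use finite relational vocabularies, drawn from a countable stock of symbols, and non-empty structures. A \emph{quantifier} is an isomorphism-closed class $Q$ of structures of one vocabulary. A \emph{regular logic} extends first-order logic by a family of quantifiers. For each $Q$ in the family it has formulas $Q[\delta;\bar\rho]$, which say that the set defined by $\delta(x)$ is non-empty and, with the relations defined on it by $\bar\rho$, forms a structure in $Q$. Parameters are allowed. By induction on $\varphi$, every regular logic $L$ satisfies:
\begin{quote}
(Int)\quad If $\varphi$ is an $L$-sentence and $\delta,\bar\rho$ are $L$-formulas, then an $L$-formula expresses that the structure defined by $\delta,\bar\rho$ satisfies $\varphi$.
\end{quote}
Logics are compared on sentences, in each vocabulary, and $|L|$ is the number of sentences up to equivalence. Weak and full monadic second-order logic are regular: take their definable classes as quantifiers.

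The \emph{pair} $[A,B]$ is the disjoint union of $A$ and $B$, with their vocabularies made disjoint and a new predicate marking $A$.

\begin{defi}
Let $L$ be regular.
\begin{itemize}
\item $L$ \emph{preserves pairs} if $A\equiv_L A'$ and $B\equiv_L B'$ imply $[A,B]\equiv_L[A',B']$.
\item $L$ has \emph{uniform reduction} if for every sentence $\varphi$ about pairs there are finitely many sentences $\alpha_i,\beta_i$ such that $[A,B]\vDash\varphi$ iff $A\vDash\alpha_i$ and $B\vDash\beta_i$ for some $i$.
\item $L$ is \emph{maximal} if $L'\led L$ implies $L'\lee L$ for all regular $L'$.
\item $L^+$ is the regular logic whose quantifiers are the classes
\[ \varphi/B=\{A\mid[A,B]\vDash\varphi\}, \]
for $L$-sentences $\varphi$ and structures $B$.
\end{itemize}
\end{defi}

Uniform reduction is the Feferman--Vaught property \cite{FV}. It implies preservation of pairs. The converse is known for compact logics (see \cite[Ch.~XVIII]{BF} and \cite{Cai}).

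\begin{lem}\label{lem:plus}
Let $L$ be regular. Then $L\lee L^+\approx_e(L^+)^+$. If $L$ is small and preserves pairs, then $L^+$ is small and $L^+\approx_d L$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:plus}.
\qed\end{proof}

The next lemma takes over the role of compactness in obtaining finite decompositions. Its passage to iterated power sets is in the spirit of Malitz's counterexamples to preservation for infinitary logics \cite{Mal}.

\begin{lem}\label{lem:finite}
Let $L$ be a regular logic that preserves pairs, with $|L|<\beth_\omega$. Then for each sentence $\varphi$ there are only finitely many classes $\varphi/B$.
\end{lem}
\begin{proof}
Say that a sentence $\psi$ \emph{matches} a cardinal $\lambda$ if there are structures $A_i,B_i$ ($i<\lambda$) such that $[A_i,B_j]\vDash\psi$ iff $i=j$. Since $L$ preserves pairs, the $A_i$ are then pairwise inequivalent. So $\lambda\leq2^{|L|}<\beth_\omega$. Assuming that $\varphi$ is a counterexample to the lemma, we show that every $\beth_n$ is matched, which is a contradiction.

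\emph{Some sentence matches $\aleph_0$.} Let $\mathcal B_0$ be an infinite set of structures $B$ with distinct classes $\varphi/B$. Given an infinite $\mathcal B_i\subseteq\mathcal B_0$, choose $A_i$ such that the truth value of $\varphi$ in $[A_i,B]$ splits $\mathcal B_i$ into two non-empty parts. Let $\mathcal B_{i+1}$ be an infinite one of these parts, and choose $B_i$ in the other. Let $r(i,j)\in\{0,1\}$ be the truth value of $\varphi$ in $[A_i,B_j]$. Then $r(i,j)\neq r(i,i)$ for $j>i$.

After passing to a subsequence and possibly negating $\varphi$, we have $r(i,i)=1$, and $r(i,j)=0$ for $j>i$. By Ramsey's theorem we may also assume that $r(i,j)$ has a constant value for $j<i$. If this value is $0$, then $\varphi$ matches $\aleph_0$. If it is $1$, then $i=j$ iff $r(i,j)=1$ and $r(i,j+1)=0$. By (Int), one sentence expresses this condition in $[A_i,[B_j,B_{j+1}]]$, and that sentence matches $\aleph_0$.

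\emph{If an infinite $\lambda$ is matched, so is $2^\lambda$.} Let $\psi$ and $A_i,B_i$ be witnesses for $\lambda$. For non-empty $I\subseteq\lambda$, let $A_I$ be the disjoint union of the $A_i$ with $i\in I$, expanded by the equivalence relation whose blocks are the summands. Define $B_I$ likewise. By (Int), a sentence can say that for each block $a$ of the first component there is a block $b$ of the second with $[a,b]\vDash\psi$, and that for each $b$ there is such an $a$. This sentence holds in $[A_I,B_J]$ iff $I=J$.
\qed\end{proof}

\begin{thm}\label{thm:fo}
Let $L$ be a small regular logic that preserves pairs.
\begin{enumerate}
\item For every regular logic $L'$: $L'\led L$ iff $L'\lee L^+$.
\item If $L$ has uniform reduction, then $L$ is maximal.
\item Suppose $|L|<\beth_\omega$. Then $|L^+|=|L|$, and up to $\approx_e$ the logic $L^+$ is the unique regular logic with uniform reduction and the distinguishing power of $L$. In particular, $L$ is maximal iff it has uniform reduction.
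\end{enumerate}
\end{thm}
\begin{proof}
(1) The direction from right to left follows from Lemma~\ref{lem:plus}. Suppose $L'\led L$ and fix a vocabulary $\tau$. Let $\M$ be the class of structures for $\tau$ together with new binary symbols $E_0,E_1,\dots$. Since each sentence uses finitely many symbols, $L'\led L^+$ on $\M$.

Let $\Sigma X$ be the disjoint union of the members of $X$, with multiplicities. In it, each symbol of $\tau$ denotes the union of its interpretations, $E_{i+1}$ denotes the union of the interpretations of $E_i$, and $E_0$ relates elements of the same summand.

Every regular logic has diamonds for this sum. Indeed, by (Int) it can say that some $E_0$-block, with $E_{i+1}$ read as $E_i$, satisfies $\varphi$.

Moreover, $L^+$ has residuals. Let $\chi\in L^+$ use only symbols from $\sigma=\tau\cup\{E_0,\dots,E_n\}$, and let $B$ be the $\sigma$-reduct of $\Sigma X$. Fixed first-order formulas define a copy of the $\sigma$-reduct of $\Sigma(X+M)$ in $[M{\restriction}\sigma,B]$. By (Int), the condition $\Sigma(X+M)\vDash\chi$ therefore says that $M{\restriction}\sigma\in\chi'/B$, for some $\chi'\in L^+$. This is expressible in $(L^+)^+\approx_e L^+$.

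By Theorem~\ref{thm:main}(3), each $\tau$-sentence of $L'$ is equivalent on $\M$ to a sentence of $L^+$. Replacing all $E_i$-atoms by $\bot$ gives an equivalent $\tau$-sentence.

(2) With uniform reduction, $\varphi/B$ is defined by the disjunction of those $\alpha_i$ for which $B\vDash\beta_i$. So $L^+\approx_e L$ by (Int), and (1) applies.

(3) By Lemma~\ref{lem:finite}, $L^+$ has at most $|L|$ quantifiers, so $|L^+|=|L|$. It preserves pairs because $L^+\approx_d L$. Hence Lemma~\ref{lem:finite} applies to $L^+$ too.

Let $\varphi\in L^+$ be a sentence about pairs. The finitely many classes $\varphi/B$ are definable in $(L^+)^+\approx_e L^+$. Let the $L^+$-sentences $\alpha_i$ define the atoms of the finite Boolean algebra that they generate, and choose $A_i\vDash\alpha_i$. Exchanging the components of a pair shows that $\{B\mid[A_i,B]\vDash\varphi\}$ is also defined by an $L^+$-sentence $\beta_i$. Structures in the same atom belong to the same classes $\varphi/B$. So the $\alpha_i,\beta_i$ are a uniform reduction of $\varphi$.

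Let $L'\approx_d L$ be regular with uniform reduction. It is small, because its sentences define unions of $\equiv_L$-classes. By (2) it is maximal, so $L^+\lee L'$, while $L'\lee L^+$ by (1). Finally, if $L$ is maximal then $L\approx_e L^+$, so $L$ has uniform reduction.
\qed\end{proof}

The following logics are well known to have uniform reduction (see \cite{Mak} and \cite[Ch.~XVIII]{BF}).

\begin{cor}
Monadic second-order logic, weak monadic second-order logic, and first-order logic with the quantifier ``there are at least $\aleph_\alpha$ many'' (for any $\alpha$) are maximal. Every proper regular extension of one of them has strictly greater distinguishing power.
\end{cor}

Theorem~\ref{thm:sum}(1) also covers definability in the finite. Let $X$ and $Y$ be sets of representatives of the finite structures with and without a non-trivial isomorphism-invariant property, the $E_i$ being empty. Let $L$ be first-order logic or one of the logics above. Then the property is $L$-definable on finite structures iff the two countable structures $U_{X,Y}$ and $V_{X,Y}$ are not $L$-equivalent.

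We end by showing that preservation of pairs alone does not give maximality.

\begin{exm}\label{ex:parity}\upshape
Let $Q$ consist of the structures $(A,P)$ where $P$ is finite and of even size. Let $Q'$ consist of the infinite members of $Q$.

The logic $\FO(Q)$ expresses ``finite and odd'' by removing one element. Hence it expresses finiteness, and $\FO(Q')\lee\FO(Q)$. A subset of a pair is finite and even iff its two parts are finite and of equal parity, so the usual induction on formulas gives uniform reduction for $\FO(Q)$.

On infinite structures, $Q[\delta;\rho]$ is equivalent to $\exists x\,\delta\land Q'[x=x;\delta\land\rho]$. Each finite structure is characterized by a first-order sentence. Therefore $\FO(Q')\approx_d\FO(Q)$, and in particular $\FO(Q')$ preserves pairs.

On finite structures, however, $\FO(Q')$ collapses to first-order logic and cannot define parity. So $\FO(Q')$ is not maximal, although both logics are countable and have diamonds. By Theorem~\ref{thm:fo}(3), $\FO(Q')^+\approx_e\FO(Q)$.
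\end{exm}

\section{Conclusion and Future Work}

For small logics with Boolean connectives, compressibility is exactly what has to be added to a comparison of distinguishing power to obtain a comparison of expressive power. Compactness is one source of compressibility, and sums of models are another. The second source covers the usual branching-time logics and the small regular logics with uniform reduction.

We have not characterized the maximal regular logics that fail to preserve pairs. In particular, we leave open whether $L_{\omega_1\omega}$ is maximal. It would also be useful to find other classes of models, such as linear orders of a restricted type, that admit enough contexts for Theorem~\ref{thm:main} to apply.

\appendix
\section{Proof of Proposition~\ref{prop:stone}}\label{app:stone}
\begin{proof}
Let $T$ be a maximal finitely satisfiable set of $L_2$-formulas that has no model. Fix a model $M_0$, and put
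\[ L_1=\{\varphi\in L_2\mid \varphi\in T\Leftrightarrow M_0\vDash\varphi\}. \]
This contains $\top$ and is closed under $\neg$, $\land$ and equivalence. Some member of $T$ fails in $M_0$, so $L_2\not\lee L_1$.

Suppose $M\not\equiv_{L_2}N$. One of the two, say $M$, is not equivalent to $M_0$. Choose three formulas true in $M$: one false in $N$, one false in $M_0$, and one outside $T$. Their conjunction is false in $M_0$ and outside $T$. So it belongs to $L_1$, and it distinguishes $M$ from $N$.
\qed\end{proof}

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}
\begin{proof}
We claim that $\Box\C\not\equiv_L^E\Diamond\overline{\C}$ iff $\C$ is the class of models of a set of formulas. If the left side holds, then by Lemmas~\ref{lem:sum} and~\ref{lem:step}(2) no member of $\overline{\C}$ is a limit of $\C$. So the formulas true throughout $\C$ axiomatize it. Conversely, let $T$ axiomatize $\C$. The formulas $\Box\chi$ with $\chi\in T$ hold throughout $\Box\C$, and each member of $\Diamond\overline{\C}$ falsifies one of them. This proves the claim.

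The condition in the proposition thus says that $\C$ and $\overline{\C}$ are both axiomatizable. If $L$ is compact, the union of the two axiom sets has an unsatisfiable finite subset. The conjunction of the axioms of $\C$ in this subset defines $\C$.

If $L$ is not compact, let $\{\gamma_n\mid n<\omega\}$ be finitely satisfiable but unsatisfiable. The formulas $\gamma_0\land\dots\land\gamma_{n-1}\land\neg\gamma_n$ partition $\M$ into cells, infinitely many of which are non-empty. Every union of cells is axiomatized by the negations of the remaining cells, and its complement is again such a union. There are uncountably many such unions, so one of them is undefinable.
\qed\end{proof}

\section{Proof of Lemma~\ref{lem:unfold}}\label{app:unfold}
\begin{proof}
For the first three logics we use induction on state formulas. For $\CTL$, use
\begin{align*}
\mathsf E(\varphi\mathsf U\psi)&\equiv\psi\lor(\varphi\land\Diamond\mathsf E(\varphi\mathsf U\psi)),\\
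\mathsf A(\varphi\mathsf U\psi)&\equiv\psi\lor(\varphi\land\Diamond\top\land\Box\mathsf A(\varphi\mathsf U\psi)).
\end{align*}

For $\CTL^*$, expand once each until operator that lies outside state subformulas and next operators. A path formula then becomes a finite disjunction of formulas $\alpha\land\mathsf X\pi$ and $\alpha\land\neg\mathsf X\top$, where $\alpha$ is a Boolean combination of its state subformulas. Under $\mathsf E$, these become $\alpha\land\Diamond\mathsf E\pi$ and $\alpha\land\neg\Diamond\top$.

For $\PDL$, represent a program $\pi$ by a finite automaton whose transitions are tests or atomic steps. Then $\langle\pi\rangle\varphi$ is a finite disjunction over the simple paths of test transitions from the initial state. Each disjunct conjoins the tests on the path either with $\varphi$, if the path ends in a final state, or with $\Diamond\langle\pi'\rangle\varphi$, where $\pi'$ is the program that remains after one further atomic step.

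For $L_\mu^n$ and $L_\mu$, consider the acceptance game of an alternating parity automaton at a point $w$. A play stays at $w$ until it meets a literal or a modal transition. The parity condition is independent of finite prefixes. So the winner is determined by the letters at $w$ and the truth values at $w$ of the formulas $\Diamond\psi_s$ and $\Box\psi_s$, where $\psi_s$ corresponds to the same automaton started in state $s$. Only finitely many letters and states are involved, and changing the initial state does not increase the alternation depth.
\qed\end{proof}

\section{Proof of Lemma~\ref{lem:plus}}\label{app:plus}
\begin{proof}
Relativizing an $L$-sentence to the first component of a pair shows that it defines a class of the form $\varphi/B$. So $L\lee L^+$.

We claim that every $L^+$-sentence $\theta$ also defines a class of this form. Let the quantifiers in $\theta$ be among $\varphi_1/B_1,\dots,\varphi_k/B_k$, and let $B$ be an iterated pair of $B_1,\dots,B_k$. By induction we translate each subformula $\eta$ of $\theta$ into an $L$-formula $\eta^*$ such that, for tuples $\bar a$ from $A$,
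\[ A\vDash\eta(\bar a)\quad\text{iff}\quad[A,B]\vDash\eta^*(\bar a). \]
Atoms and Boolean connectives are immediate, and first-order quantifiers are relativized to $A$. Consider $(\varphi_i/B_i)[\delta;\bar\rho]$. If $\delta,\bar\rho$ define a structure $D$ in $A$, then $\delta^*,\bar\rho^*$, restricted to $A$, together with the symbols of $B$ define $[D,B_i]$ in $[A,B]$. By (Int), an $L$-formula says that $D$ is non-empty and that this pair satisfies $\varphi_i$. This proves the claim.

Consequently, each quantifier of $(L^+)^+$ has the form $\{A\mid[[A,B'],B]\vDash\varphi\}$ with $\varphi\in L$. A copy of $[[A,B'],B]$ is uniformly definable in $[A,[B',B]]$. By (Int), this class is a quantifier of $L^+$. So $(L^+)^+\approx_e L^+$.

Finally, let $L$ be small and preserve pairs. Then $\varphi/B$ depends only on $\varphi$ and the $L$-theory of $B$, so $L^+$ is small. Each class $\varphi/B$ is closed under $\equiv_L$, so the claim gives $L^+\led L$.
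\qed\end{proof}

\end{document}
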